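# Tight Convergence Time of Randomly Ordered Water Filling for Alpha-Fair Multi-RAT Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless client with several radio access technologies (RATs) can draw traffic from several base stations (BSs) at once. The water filling algorithm WFRA of Aryafar and Keshavarz-Haddad lets the BSs approach an α-fair allocation without a controller. Its known convergence bound grows polynomially with the spread of the link rates.**

**We determine the speed of WFRA for fixed link rates and up-to-date throughput reports. Call an allocation ε-optimal if its objective is at least that of the optimum with all throughputs scaled by $e^{-\epsilon}$. For every $\alpha>0$, if each update is made by one of the $M$ BSs chosen uniformly at random, then $16M(2\alpha/\epsilon+\Lambda+1)$ updates suffice in expectation. Here $\Lambda$ is the logarithm of the ratio of the initial to the target objective gap. Rates, weights, and topology enter only through $\Lambda$. Both $\alpha/\epsilon$ and $\Lambda$ are necessary in the worst case. Adversarially ordered sweeps make the worst-case $\alpha/\epsilon$ term larger by a factor $\Theta(\Delta)$, where $\Delta\ge2$ is the number of RATs per client. We also prove that WFRA converges almost surely when BSs update independently, and possibly simultaneously, with a probability $p\in(0,1)$ such that $p(\Delta-1)<1$.**

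## I. Introduction

In a heterogeneous network (HetNet), one device may be served by LTE, WiFi, and 5G at the same time. The BSs involved are often joined by slow backhaul links, so each must divide its airtime using only the reports of its own clients. A change at one BS alters the best choice at its neighbors, and these adjustments can spread through the network. We ask how many adjustments are needed, and whether that number must grow when the network becomes larger or its links more unequal.

### A. Related Work

Aryafar and Keshavarz-Haddad [1] introduced WFRA for α-fairness [2] and showed that its equilibria are optimal. Their Theorem 4 counts updates under a policy that suppresses changes smaller than a discretization factor. The bound contains the factor $M^2(\omega_{\max}/\omega_{\min})(R_{\max}/R_{\min})^2$ for $\alpha<1$ and $M^{\alpha+1}(R_{\max}/R_{\min})^\alpha$ for $\alpha>1$, where $R$ and $\omega$ denote rates and weights. The case $\alpha=1$ is treated similarly in [3]. These theorems do not bound the quality of the allocation at which the updates stop, and their proofs let only one BS act at a time. We instead bound the time to reach a prescribed quality, so our ε is not their discretization factor.

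WFRA is an exact block coordinate method, as is iterative water filling for multiple access channels [4]. General $O(1/\epsilon)$ bounds for block methods [5], [6] involve Lipschitz constants and diameters, which here depend on the network. Cyclic order is known to be much slower than random order on some quadratic problems [7]. Continuous-time best responses are studied in [8].

For $\alpha=1$ the problem is a linear Fisher market. Nan, Gao, and Kroer [9] analyze random proximal updates of one good at a time and obtain a linear rate governed by an instance-dependent Hoffman constant. Proportional response needs $O(\log(NM)/\epsilon)$ rounds with $N$ clients [10]. Accelerated price methods [11] improve the dependence on ε, with instance-dependent constants. For the related α-fair packing problem, the bounds in [12] scale as $\epsilon^{-2}$ for $\alpha\le1$ and $\alpha^3/\epsilon$ for large α, times logarithms of the size and the data. Our leading term has no factor that depends on the instance.

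Our proofs borrow three ideas. Testing a best response against a move toward the optimum is familiar from coordinate descent [5] and price of anarchy arguments [13]. Lemma 2 is a form of variable drift analysis [14]. Charging simultaneous updates for their interference follows [15].

### B. Research Contributions

All results assume fixed rates and up-to-date throughput reports.

- **Random Order:** We bound the total gain available to the BSs by a function of the current suboptimality alone [Lemma 1]. Hence $O(\alpha/\epsilon+\Lambda+1)$ random updates per BS suffice in expectation, for every $\alpha>0$ [Theorem 1]. If each BS starts by splitting its time equally, $\Lambda$ has a bound free of rates and weights.
- **Simultaneous Updates:** The same order of updates suffices when BSs toss independent coins with a small enough probability $p$. This holds for unmodified WFRA if $\alpha<1$, and with a limit on each reduction if $\alpha\ge1$. For every $\alpha>0$, unmodified WFRA converges almost surely if $0<p<1$ and $p(\Delta-1)<1$ [Theorem 2].
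- **Arbitrary Order:** If the BSs update in sweeps, each ordered arbitrarily, then $O(\Delta(\alpha/\epsilon+\Lambda+1))$ sweeps suffice [Theorem 3].
- **Tightness:** For small ε, some networks need $\Omega(\alpha/\epsilon)$ updates per BS under every sequential order, and others need $\Omega(\Delta\alpha/\epsilon)$ sweeps under a bad order. Random order also needs the term $\Lambda$ [Theorem 4].

Section II gives the model and the key inequality. Sections III and IV prove the upper and lower bounds, and Section V concludes.

## II. System Model

We first fix the model of [1] and a scale-free measure of accuracy. We then bound the gain from water filling.

### A. Network Model

There are $N$ clients and $M$ BSs. Client $i$ has rate $R_{i,j}\ge0$ from BS $j$, and the two are *linked* if $R_{i,j}>0$. Every client and BS has a link, and no client has more than $\Delta$ links. BS $j$ gives client $i$ a time fraction $\lambda_{i,j}\ge0$, with $\sum_i\lambda_{i,j}\le1$. It thus supplies $x_{i,j}=\lambda_{i,j}R_{i,j}$, and the client's throughput is $r_i=\sum_jx_{i,j}$.

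### B. Problem Formulation

Fix $\alpha>0$ and positive weights $\omega_i$, normalized to sum to one. The problem is

$$\mathcal P_1:\quad\max_{\boldsymbol\lambda}\ f(\mathbf r)=\sum_i\omega_iU(r_i),\qquad U(x)=\frac{x^{1-\alpha}-1}{1-\alpha},$$

with $U=\ln$ for $\alpha=1$. The normalization and the additive constant do not affect WFRA. Stars denote an optimal solution, whose throughput vector $\mathbf r^*$ is unique and positive. We use the identities

$$U(ab)-U(a)=a^{1-\alpha}U(b),\qquad a^{1-\alpha}=1+(1-\alpha)U(a).\tag{1}$$

Let $V(\mathbf r)=U^{-1}(f(\mathbf r))$. This is the weighted power mean with exponent $1-\alpha$, so it is homogeneous of degree one, concave, and superadditive. Table I defines the remaining quantities.

**TABLE I: MAIN NOTATION**

| Symbol | Meaning |
|---|---|
| $h=\ln(V^*/V)$ | Deficit of the current allocation |
| $F=f^*-f$ | Objective gap |
| $W=V^{1-\alpha}=\sum_i\omega_ir_i^{1-\alpha}$ | Scale of the objective |
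| $k(h)=U(e^h)=\int_0^he^{(1-\alpha)t}dt$ | Gap relative to that scale |

By Eq. (1), $F$ is an increasing function of $h$:

$$F=Wk(h)=(V^*)^{1-\alpha}\int_0^he^{(\alpha-1)t}dt,\qquad\frac{dF}{F}=\frac{dh}{k(h)}.\tag{2}$$

**Definition 1** *An allocation is ε-optimal if $h\le\epsilon$, or equivalently $f(\mathbf r)\ge f(e^{-\epsilon}\mathbf r^*)$. The first time slot at which this holds is denoted by $\tau$.*

We assume positive initial throughputs and an initial deficit $h_0>\epsilon$. Define

$$\Lambda=\ln\frac{F(h_0)}{F(\epsilon)},\qquad B=\frac{2\alpha}{\epsilon}+\Lambda+1.$$

Eq. (2) gives

$$\Lambda\le\ln(h_0/\epsilon)+\max\{\alpha-1,0\}\,h_0.\tag{3}$$

In the *equal split*, every BS divides its time evenly among its linked clients. Then $r_i\ge r_i^*/N$, so $h_0\le\ln N$. For $\alpha<1$, Eq. (2) also gives $\Lambda\le\ln\big(1+\frac1{(1-\alpha)\epsilon}\big)$ from every start.

### C. The Gain of the Water Filling Operation

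When BS $j$ water fills, it chooses the time fractions that maximize the weighted utility of its linked clients, with the other BSs held fixed [1, Theorem 1]. All these clients then have positive throughput, because $U'(0^+)=\infty$. In Theorem 2(b) only, we use a variant called *ν-release*, in which the BS must leave each client at least $1-\nu$ times its current fraction. This is water filling applied to the released time.

Let $d_{i,j}$ be the change in $r_i$, and $g_j$ the increase in $f$, if BS $j$ alone updates. Put $\Gamma=\sum_jg_j$ and

$$D(a,b)=U(b)-U(a)-U'(b)(b-a)\ge0.$$

The old fractions are a feasible choice for the BS, so first-order optimality gives $\sum_i\omega_iU'(r_i+d_{i,j})d_{i,j}\ge0$. Here and in the next display, the sum is over linked clients. Therefore

$$g_j\ge\sum_i\omega_iD(r_i,r_i+d_{i,j}).\tag{4}$$

Concavity also separates an increase $P\ge0$ from a decrease $Q\ge0$:

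$$U(r+P-Q)-U(r)\ge[U(r+P)-U(r)]+[U(r-Q)-U(r)].\tag{5}$$

Our rate of progress is

$$\rho(h)=\begin{cases}\min\{1,h/\alpha\}&\alpha<1,\\ h^2/(\alpha k(h))&\alpha\ge1,\ h\le1,\\ 1&\alpha\ge1,\ h>1.\end{cases}$$

For $\alpha<1$ we have $k(h)\ge h$. For $\alpha\ge1$, $k$ is concave, $k(h)\le h$, and $k(1)\ge1/\alpha$, the last because $e^{\alpha-1}\ge\alpha$. Hence $\rho$ is nondecreasing, $\rho\le1$, and

$$\frac1{\rho(h)}\le1+\frac\alpha h,\qquad\frac1{k(h)\rho(h)}\le\frac\alpha{h^2}+\frac1{k(h)}.\tag{6}$$

We also note that $k(h)\le1/(\alpha-1)\le2/\alpha$ for $\alpha\ge2$.

**Lemma 1** *At every allocation with $0<h<\infty$, we have $\Gamma\ge\rho(h)F/16$. For $\alpha\ge1$, this remains true under ν-release with $\nu=1/(2\alpha)$.*

*Proof:* Fix $\eta\in[0,1)$. BS $j$ could move to the fractions $(1-\eta)\lambda_{i,j}+\eta\lambda^*_{i,j}$, which ν-release also allows if $\eta\le\nu$. By Eq. (5) and concavity, this changes $U(r_i)$ by at least

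$$\frac{x^*_{i,j}}{r_i^*}\big[U(r_i+\eta r_i^*)-U(r_i)\big]+\frac{x_{i,j}}{r_i}\big[U((1-\eta)r_i)-U(r_i)\big].$$

The second term is omitted if $r_i=0$, which is possible only for $\alpha<1$. Each of the two coefficients sums to one over $j$, however many links the client has. Summing over $i$ and $j$, and using superadditivity of $V$ and Eq. (1), gives

$$\Gamma\ge f(\mathbf r+\eta\mathbf r^*)+f((1-\eta)\mathbf r)-2f(\mathbf r)\ge W\big[U(1+\eta e^h)+U(1-\eta)\big].\tag{7}$$

It remains to choose η so that the last bracket is at least $k(h)\rho(h)/16$.

For $t\ge0$, set $z=e^t$, $s=e^{t/\alpha}$, and

$$\eta(t)=\frac{s-1}{s+z},\qquad G(t)=U(1+\eta(t)z)+U(1-\eta(t)).$$

Then $1+\eta z=s(1+z)/(s+z)=s(1-\eta)$, so the partial derivative in η vanishes. Thus $G(0)=0$ and

$$G'(t)=\eta z(1+\eta z)^{-\alpha}=\Big(1-\frac1s\Big)\frac z{1+z}(1+\eta z)^{1-\alpha}.$$

*Case $\alpha<1$.* Here $s\ge z$, so $1+\eta z\ge(1+z)/2$. Since $(1+z)/2\le z$, we get $G'(t)\ge\frac12(1-e^{-t/\alpha})k'(t)$. Both $1-e^{-t/\alpha}$ and $k'(t)$ increase, and the former is concave. Chebyshev's integral inequality gives

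$$G(h)\ge\tfrac14(1-e^{-h/\alpha})k(h)\ge\tfrac18k(h)\rho(h).$$

*Case $\alpha\ge1$, $h\le1$.* Since $1+\eta z\le s$, we have $G'(t)\ge\frac12(s-1)e^{-t}\ge te^{-t}/(2\alpha)$. Hence

$$G(h)\ge\frac{(1-2/e)h^2}{2\alpha}\ge\frac{h^2}{8\alpha}.$$

Moreover, $z\ge s$ gives $\eta(h)\le(s-1)/(2s)\le1/(2\alpha)$.

*Case $\alpha\ge1$, $h>1$.* Use $\eta_1=\eta(1)\le1/(2\alpha)$. The function $G_1(t)=U(1+\eta_1e^t)+U(1-\eta_1)$ increases, and $G_1(1)\ge1/(8\alpha)$. For $\alpha\ge2$ this is already at least $k(h)/16$. For $\alpha\le2$, we have $G_1(1)\ge k(1)/16$ and $\eta_1\ge(\sqrt e-1)/(\sqrt e+e)>1/16$. For $t\ge1$ we also have $1+\eta_1e^t\le e^t$, so $G_1'(t)\ge k'(t)/16$. Integration completes the proof. ■

## III. Convergence and Speed of WFRA

We treat random schedules first, then independent coin tosses, and then arbitrary orders.

### A. Random Schedules

**Definition 2** *In a q-schedule, with $q>0$, each BS $j$ moves a fraction $\gamma_j\in[0,1]$ of the way to its water filling allocation in each slot. The $\gamma_j$ of the BSs linked to any one client sum to at most one, and $\mathbb E[\gamma_j\mid\text{past}]\ge q$ for every $j$.*

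A full update by one uniformly random BS has $q=1/M$. Simultaneous steps with $\gamma_j=1/\Delta$ form a deterministic schedule with $q=1/\Delta$.

**Lemma 2** *Let $c>0$. Suppose $\mathbb E[F_{t+1}\mid\text{past}]\le(1-c\rho(h_t))F_t$ for all $t$ before a stopping time $\tau'\le\tau$. Then $\mathbb E\tau'\le B/c$.*

*Proof:* View $\phi=F\rho(h)$ as an increasing function of $F$, and let

$$\Psi(F)=\int_0^F\frac{dx}{\phi(\max\{x,F(\epsilon)\})}.$$

This function is nonnegative and concave, with supergradient $1/\phi(F)$ at $F>F(\epsilon)$. Hence $\Psi(F_t)$ falls by at least $c$ in conditional expectation in each slot before $\tau'$, and $c\,\mathbb E\tau'\le\Psi(F_0)$. By Eqs. (2) and (6),

$$\Psi(F_0)=\frac1{\rho(\epsilon)}+\int_\epsilon^{h_0}\frac{dh}{k(h)\rho(h)}\le1+\frac{2\alpha}\epsilon+\Lambda=B.\tag{8}$$

This proves the lemma. ■

Our main theorem follows.

**Theorem 1** *For every $\alpha>0$, every network, and every q-schedule,*

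$$\mathbb E\tau\le\frac{16}q\Big(\frac{2\alpha}\epsilon+\Lambda+1\Big),$$

*and the allocation stays ε-optimal after time τ. In particular, WFRA with one uniformly random BS per slot needs at most $16MB$ updates in expectation.*

*Proof:* The new throughput $r_i+\sum_j\gamma_jd_{i,j}$ is a convex combination of $r_i$ and the values $r_i+d_{i,j}$ of the linked BSs. By concavity, $f$ rises by at least $\sum_j\gamma_jg_j\ge0$. The conditional mean of this sum is at least $q\Gamma$. Apply Lemma 1, and then Lemma 2 with $c=q/16$. ■

### B. Simultaneous Updates

In WFRA as specified in [1], each BS tosses its own coin in every slot. We take a common update probability $p\in(0,1)$. Several BSs may then change the same client, and $f$ can decrease.

For example, take two BSs and unit rates. Each BS has a private client, and they share a third client whose weight is $2^{-\alpha}$ times that of each private client. From the equal split, each BS would give all its time to its private client. With probability $p^2$ the shared client gets nothing, so $f=-\infty$ if $\alpha\ge1$. The next lemma bounds such losses when they are finite.

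**Lemma 3** *Let $m\ge1$ BSs change a client's throughput $r$ by $d_1,\dots,d_m$, and let $Q$ be the total of the decreases. Then*

$$\ell:=\sum_l[U(r+d_l)-U(r)]-\Big[U\Big(r+\sum_ld_l\Big)-U(r)\Big]\le\kappa(m-1)\sum_lD(r,r+d_l)$$

*in each of the following cases:*

*(A) $r>0$, $Q\le\nu r$ for some $\nu\in(0,1)$, and $\kappa=(1-\nu)^{-1-\alpha}$;*

*(B) $\alpha<1$, $Q\le r$, and $\kappa=4/(1-\alpha)$.*

*Proof:* By Eq. (5), we may treat increases and decreases separately. If all $d_l\ge0$, Jensen's inequality gives $U(r+\sum_ld_l)\ge\frac1m\sum_lU(r+md_l)$. Since $|U''|$ decreases,

$$\ell\le\sum_l\int_0^{d_l}[U'(r+t)-U'(r+mt)]\,dt\le(m-1)\sum_l\int_0^{d_l}t|U''(r+t)|\,dt.$$

The last integral equals $D(r,r+d_l)$, and $\kappa\ge1$.

Now let all $d_l=-u_l<0$. We may assume $m\ge2$, since $\ell=0$ otherwise. We have

$$D(r,r-u_l)=\int_0^{u_l}t|U''(r-t)|\,dt\ge\tfrac12\alpha r^{-1-\alpha}u_l^2.\tag{9}$$

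In case (A), applying the decreases one after another gives

$$\ell\le|U''(r-Q)|\sum_{l<l'}u_lu_{l'}\le\alpha(r-Q)^{-1-\alpha}\,\frac{m-1}2\sum_lu_l^2.$$

In case (B), $\ell\le\int_0^Q[U'(r-t)-U'(r)]\,dt$. The integrand is convex and vanishes at zero, so

$$\ell\le\frac{Q^2}{r^2}\int_0^r[U'(r-t)-U'(r)]\,dt=\frac{\alpha r^{-1-\alpha}Q^2}{1-\alpha},$$

where $Q^2\le2(m-1)\sum_lu_l^2$. Eq. (9) finishes both cases. ■

**Theorem 2** *Let each BS update independently with probability $p\in(0,1)$ in every slot.*

*(a) If $\alpha<1$ and $p(\Delta-1)\le(1-\alpha)/8$, then unmodified WFRA has $\mathbb E\tau\le32B/p$.*

*(b) If $\alpha\ge1$ and $p(\Delta-1)\le1/8$, then ν-release with $\nu=1/(2\alpha)$ has $\mathbb E\tau\le32B/p$.*

*(c) If $\alpha>0$ and $p(\Delta-1)<1$, then under unmodified WFRA the throughputs converge to $\mathbf r^*$ almost surely. On each fixed network,*

$$\limsup_{\epsilon\to0}\ \epsilon\,\mathbb E\tau\le\frac{32\alpha}{p\,(1-p(\Delta-1))}.$$

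*Proof:* Suppose Lemma 3 applies, with the same κ, to every client and every outcome of the coins. Given that BS $j$ updates, each of its clients sees at most $p(\Delta-1)$ other updates in expectation. Summing Lemma 3 over the clients and using Eq. (4) gives

$$\mathbb E[F_t-F_{t+1}\mid\text{past}]\ge p\big(1-\kappa p(\Delta-1)\big)\Gamma.\tag{10}$$

A BS can withdraw only what it supplies. In (a), therefore, case (B) applies. In (b), case (A) applies with $\kappa=(1-\frac1{2\alpha})^{-1-\alpha}\le4$. In both, Eq. (10) is at least $p\Gamma/2$, and Lemmas 1 and 2 give the bound.

For (c), fix $\zeta\in(0,1)$. Choose $\nu>0$ so small that $c=p(1-\kappa p(\Delta-1))/16$ is positive for $\kappa=(1-\nu)^{-1-\alpha}$.

*Behavior near the optimum.* By compactness and uniqueness of $\mathbf r^*$, a small gap forces $\mathbf r$ to be near $\mathbf r^*$. A single water filling does not increase the gap, so all $d_{i,j}$ are then small too. Hence there is a $\delta>0$ such that case (A) applies whenever $F\le\delta$, and there the drift condition of Lemma 2 holds with $c$.

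*Reaching this region.* After BS $j$ updates alone, some client $i'$ has $\lambda_{i',j}\ge1/N$. Every client $i$ linked to $j$ then satisfies $\omega_iR_{i,j}r_i^{-\alpha}\le\omega_{i'}R_{i',j}r_{i'}^{-\alpha}$. So, from any state, one lone update by each BS leaves all throughputs above a positive constant of the network. By Lemmas 1 and 2, a bounded number of further lone updates, each by the BS of largest gain, then gives $F\le\zeta\delta$. Each prescribed lone update has probability $p(1-p)^{M-1}$. Thus the expected time to reach $F\le\zeta\delta$ is at most a constant $C$, independent of the state and of ε.

*Staying there.* An *attempt* begins when $F\le\zeta\delta$ and fails when $F>\delta$. The gap stopped at failure is a nonnegative supermartingale, so an attempt fails with probability at most ζ. Almost surely some attempt never fails. Along it the drifts $c\rho(h_t)F_t$ are almost surely summable, so $F_t\to0$ and $\mathbf r\to\mathbf r^*$.

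By Lemma 2, the expected time until an attempt fails or reaches ε-optimality is at most $(2\alpha/\epsilon+O(\ln(1/\epsilon)))/c$. The expected number of attempts is at most $1/(1-\zeta)$, and each is preceded by an expected wait of at most $C$. Let $\epsilon\to0$, and then $\zeta,\nu\to0$. ■

### C. Arbitrary Update Orders

**Definition 3** *A K-round is a sequence of single-BS updates that includes every BS, in which the BSs linked to any one client make at most $K$ updates in total. A sweep updates every BS exactly once, and so is a Δ-round.*

**Theorem 3** *For every $\alpha>0$ and every sequence of K-rounds, at most $140KB$ rounds end at an allocation that is not ε-optimal.*

*Proof:* Consider one round with total gain $g$. Let $\mathbf r,x_{i,j},W,F$, and $h>0$ refer to its end. Let $r_i^+$ and $r_i^-$ be the largest and smallest throughput of client $i$ during the round. Let $S_i$ be the total variation of its utility $U$ during the round, and put $S=\sum_i\omega_iS_i$.

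*Step 1: A large deficit forces large variation.* Let $\mathbf r^{(j)}$ be the throughputs just after the last update of BS $j$. First-order optimality gives $\sum_i\omega_iU'(r_i^{(j)})(x^*_{i,j}-x_{i,j})\le0$. Number the BSs in the order of their last updates. Then $r_i^{(j)}\ge\max\{r_i^-,\sum_{j'\le j}x_{i,j'}\}$, so by Eq. (1),

$$\sum_jx_{i,j}U'(r_i^{(j)})\le\int_0^{r_i}U'(\max\{r_i^-,x\})\,dx=r_i^{1-\alpha}+\alpha[U(r_i)-U(r_i^-)].$$

Summing the optimality conditions therefore yields

$$\sum_i\omega_iU'(r_i^+)r_i^*\le W+\alpha[f(\mathbf r)-f(\mathbf r^-)].$$

For $\mu\in(0,1]$, the tangent at $r_i^+$ gives $U(\mu r_i^*)\le\alpha U(r_i^+)-1+\mu U'(r_i^+)r_i^*$. Since $\alpha f(\mathbf r)-1=f(\mathbf r)-W$, we obtain

$$f(\mu\mathbf r^*)-f(\mathbf r)+(1-\mu)W\le\alpha[f(\mathbf r^+)-f(\mathbf r^-)]\le\alpha S.$$

The choices $\mu=1$ and $\mu=e^{-h}$ give

$$\psi W\le\alpha S,\qquad\psi:=\max\{k(h),1-e^{-h}\}.\tag{11}$$

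*Step 2: Large variation forces a large gain.* For $A\ge4\max\{1,1/\alpha\}$ and $x>0$, we claim that

$$|U(x)|-A[x-1-U(x)]\le\frac2{\alpha A}.\tag{12}$$

The bracket is nonnegative. On $x\ge1$ the left side is concave and peaks at $x_+=(1+1/A)^{1/\alpha}$, where it is at most $x_+-1\le e^{1/(\alpha A)}-1$. On $x\le1$ it is concave and peaks at $x_-=(1-1/A)^{1/\alpha}$, where it is at most $(1-x_-)x_-^{-\alpha}\le A/(\alpha(A-1)^2)$. Both values are at most $2/(\alpha A)$.

For a step from throughput $a$ to throughput $b$, Eq. (12) with $x=a/b$ reads

$$|U(a)-U(b)|\le AD(a,b)+\frac{2b^{1-\alpha}}{\alpha A}.$$

Client $i$ takes at most $K$ steps, and Eq. (1) gives $b^{1-\alpha}\le r_i^{1-\alpha}+|1-\alpha|S_i$ in each. With Eq. (4), this yields

$$S\le Ag+\frac{2K}{\alpha A}\big(W+|1-\alpha|S\big).$$

Choose $A=8K/\min\{\psi,\alpha,1\}$. The coefficient of $S$ on the right is then at most $1/4$, so $\alpha S\le\frac43\alpha Ag+\frac13\psi W$. By Eq. (11),

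$$g\ge\frac W{16K}\cdot\frac{\psi\min\{\psi,\alpha,1\}}\alpha\ge\frac{\rho(h)F}{96K}.\tag{13}$$

For the last inequality, use $\psi\ge k(h)\ge h$ if $\alpha<1$, and $\psi\ge0.63h$ if $\alpha\ge1$ and $h\le1$. In the remaining case $\psi\ge0.63$ and $\psi/\alpha\ge0.3\,k(h)$. The latter follows from $\psi\ge k(h)$ for $\alpha\le2$, and from $k(h)\le2/\alpha$ for $\alpha\ge2$.

*Step 3: Counting rounds.* For each $m\ge0$ with $2^mF(\epsilon)<F_0$, let $\rho_m$ be the value of ρ at gap $2^mF(\epsilon)$. By Eq. (13), at most $1+96K/\rho_m\le97K/\rho_m$ rounds end with a gap in $(2^mF(\epsilon),2^{m+1}F(\epsilon)]$. Monotonicity of ρ and Eq. (8) give $\sum_m1/\rho_m\le\Psi(F_0)/\ln2\le B/\ln2$. Finally, $97/\ln2<140$. ■

### D. The Cases α → 0, α = 1, and α → ∞

Consider uniformly random updates from the equal split, with $N\ge2$ and $\epsilon\le1$.

**Case 1: $\alpha\to0$.** The term $\alpha/\epsilon$ vanishes, and the remaining dependence on ε is logarithmic.

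**Case 2: $\alpha=1$.** By Eq. (3), $O(1/\epsilon+\ln\ln(N+1))$ expected updates per BS bring the weighted geometric mean of the throughputs within a factor $e^{-\epsilon}$ of optimal.

**Case 3: $\alpha\to\infty$.** Max-min water filling can stop at a suboptimal point [1]. A finite α avoids this. With equal weights, take $\alpha=1+(\ln N)/\epsilon$. Then $\min_ir_i\ge e^{-\epsilon}V$, and $V^*$ is at least the max-min throughput. So the smallest throughput is within a factor $e^{-2\epsilon}$ of the best possible after $O(\epsilon^{-2}\ln N+\epsilon^{-1}\ln^2N)$ expected updates per BS.

## IV. Worst-Case Performance

We now construct networks on which these bounds are attained.

**Theorem 4** *Let $\alpha>0$. The following hold for networks with equal weights.*

*(a) For every even $M$ and $\epsilon\le1/6$, there is a network with $\Delta=2$ in which every sequence of single-BS updates from the equal split needs at least $M\alpha/(144\epsilon)$ updates to become ε-optimal.*

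*(b) For every $h_0>\epsilon$, there are networks and starts of deficit $h_0$ for which uniformly random updates have $\mathbb E\tau/M\to\Lambda$ as $M\to\infty$.*

*(c) For every $\Delta\ge2$ and $\epsilon\le\min\{1,\alpha\}/100$, there are a network with two clients and Δ BSs, and a sequence of sweeps from the equal split, such that the allocation is not ε-optimal after $\lfloor\alpha(\Delta-1)/(64\epsilon)\rfloor$ sweeps.*

*Proof:* We first analyze two clients. Let $y=\ln(r_1/r_2)$ and $\sigma(x)=1/(1+e^{-x})$. Then $V=r_2e^{v(y)}$, where $v(0)=0$ and $v'(y)=\sigma((1-\alpha)y)$. Give BS $j$ the rates

$$R_{1,j}=c_je^{\alpha y_j/2},\qquad R_{2,j}=c_je^{-\alpha y_j/2}.$$

Shifting its time between the clients preserves $r_2(1+e^{y-\alpha y_j})$. Along such a shift,

$$\frac{d\ln V}{dy}=\sigma((1-\alpha)y)-\sigma(y-\alpha y_j).$$

This has the sign of $y_j-y$, and magnitude at most $\alpha|y_j-y|/4$. Water filling therefore moves $y$ to $y_j$, stopping earlier only if a time fraction reaches zero. Moreover,

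$$\text{the update raises }\ln V\text{ by at most }\alpha(y-y_j)^2/8.\tag{14}$$

*Part (a).* Put $\delta=6\epsilon$ and $b=2\delta/\alpha$. Take two BSs with $c_j=1$ and $y_j=\pm b$. The equal split has $y=0$ and $V=\cosh\delta$, while $V^*=e^\delta$. The initial deficit is thus $\ln(1+\tanh\delta)\in[3\epsilon,1]$. Since $y$ stays in $[-b,b]$, each update lowers the deficit by at most $\alpha b^2/2=72\epsilon^2/\alpha$.

Now take $M/2$ disjoint copies, with deficits $h_1,\dots,h_{M/2}$ and mean deficit $\bar h$. The power mean $V$ is at most the arithmetic mean of the copies' values. Hence

$$h\ge1-e^{-h}\ge\frac2M\sum_l(1-e^{-h_l})\ge\bar h/2.$$

So $\bar h$ must fall from at least $3\epsilon$ to at most $2\epsilon$. This takes at least $M\alpha/(144\epsilon)$ updates.

*Part (b).* Give each BS one private client at unit rate, with initial time fraction $e^{-h_0}$. The gap is proportional to the number of BSs that have not yet updated. Therefore

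$$\frac{\mathbb E\tau}M=\sum_{u=\lfloor Me^{-\Lambda}\rfloor+1}^M\frac1u\longrightarrow\Lambda.$$

*Part (c).* Put $L=\Delta-1$, $\delta=4\epsilon$, $b=2\delta/\alpha$, and $\beta=2b/L$. For $j=0,\dots,L$, let $y_j=-b+j\beta$. Set $c_0=c_L=1$ and $c_j=1/L$ otherwise. The sweeps run alternately in increasing and decreasing order of $j$, starting with increasing order. Let $T=\lfloor\alpha L/(64\epsilon)\rfloor$ and $\bar\alpha=\max\{1,\alpha\}$. Then

$$\delta\le0.04\min\{1,\alpha\},\quad\bar\alpha b\le0.08,\quad\bar\alpha\beta\le0.16/L,\quad\beta T\le1/4.$$

The equal split has $r_1=r_2\le\frac32\cosh\delta$. Giving BS $L$ wholly to client 1 and BS 0 wholly to client 2 adds $\sinh\delta$ to both throughputs. So $h_0\ge\ln(1+\frac23\tanh\delta)\ge\delta/2$.

Consider the process in which every update moves $y$ all the way to $y_j$, ignoring the limits on time fractions. It makes one initial step of length $b$, and then $L$ steps of length β per sweep. By Eq. (14), over $T$ sweeps $\ln V$ rises by at most

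$$\frac{\alpha b^2}8+\frac{TL\alpha\beta^2}8\le\frac{\delta^2}{2\alpha}+\frac\delta8<\frac\delta4.$$

Its deficit thus stays above $\delta/4=\epsilon$, and $V\le1.6$ throughout. It remains to show that this process is WFRA. For that, it suffices that each $x_{1,j}$ stays within $0.48c_j<R_{1,j}/2$ of its initial value $R_{1,j}/2$.

Write $r_1=Va(y)$ with $a(y)=e^{y-v(y)}$. On $[-b,b]$ we have $a\le1.1$, $0<a'\le1.1$, and $|a''|\le1.1(1+|1-\alpha|/4)\le1.4\bar\alpha$. Consider a step from $y_j\mp\beta$ to $y_j$, with value $V^-$ before the step. By Eq. (14) and Taylor's theorem, it changes $r_1$, and hence $x_{1,j}$, by

$$\pm\beta a'(y_j)V^-+\xi,\qquad|\xi|\le0.22\alpha\beta^2+1.12\bar\alpha\beta^2\le1.4\bar\alpha\beta^2.\tag{15}$$

For $0<j<L$, the signs in Eq. (15) alternate between sweeps while $V^-$ increases. Every partial sum of the main terms therefore has magnitude at most $1.76\beta$. The displacement of $x_{1,j}$ is at most $1.76\beta+1.4\bar\alpha\beta^2T\le0.34/L$.

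For $j\in\{0,L\}$, Eq. (15) bounds each change by $2\beta$, and the same estimate bounds the initial change by $2b$. BS $L$ makes at most $(T+1)/2$ nonzero steps. BS 0 makes the initial step and at most $T/2$ others. Each displacement is thus at most $0.41$. All time fractions stay in $(0,1)$, as required. ■

## V. Conclusion

With fixed rates and current reports, randomly ordered WFRA needs $O(\alpha/\epsilon+\Lambda+1)$ expected updates per BS, and neither $\alpha/\epsilon$ nor $\Lambda$ can be removed. Adversarial sweeps multiply the worst-case $\alpha/\epsilon$ term by the number of RATs per client, up to constants. Independent updates still converge when $0<p<1$ and $p(\Delta-1)<1$.

Our time bounds concern the α-fair objective, not the error of each individual client. The lower bounds apply to sequential WFRA and do not exclude faster algorithms. We have not shown that the restrictions on $p$ are sharp.
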